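\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{Stable SGD Forgets its Readout before it Finds Features:\\ A Polynomial Separation between Step Sizes in the XOR Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glasgow (2023) proved that minibatch SGD on a two-layer ReLU network learns XOR on the $d$-dimensional hypercube from $\tO(d)$ samples, provided the weights start very small. We study the same algorithm from the default initialization, in which each weight has variance $1/\text{fan-in}$. At polylogarithmic width, every step size and batch size schedule obeying the classical stability conditions then needs $\tilde\Omega(d^{3/2})$ samples. If the irrelevant coordinates are Gaussian, it needs $\tilde\Omega(d^2)$, as many as a kernel method. The cause is \emph{readout collapse}: the second layer decays to the noise level before the first layer leaves its saddle. We then prove that the same network learns XOR from $\tO(d)$ samples if the step size starts a polylogarithmic factor above the stability threshold and is lowered twice. The large step makes the output oscillate over the region where the logistic loss has curvature, and this switches the collapse off.
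\end{abstract}

\section{Introduction}
A central aim of the theory of feature learning is to explain the sample efficiency of neural networks as they are ordinarily trained. XOR is the simplest hard case. A random initialization lies near a saddle, and kernel methods need order $d^2$ samples \cite{wei}. Glasgow \cite{glasgow} showed that $\tO(d)$ samples suffice for unmodified minibatch SGD with both layers trained together. This matches the rate predicted by the information exponent \cite{bgj} and the leap \cite{abm}.

One nonstandard ingredient remains in that theorem. The network starts with small weights, and the two layers of each neuron have equal norm. The usual initialization gives each weight variance of order $1/\text{fan-in}$. At width $p$, a neuron then has incoming weights of norm about $1$ and an outgoing weight of size $p^{-1/2}$. Does the near-linear rate survive this change?

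We show that it does not survive at stable step sizes, and that it does at larger ones. For a suitable polylogarithmic width, the sample complexities are as follows.
\begin{center}
\begin{tabular}{llcc}
\hline
Initialization & Step size & Hypercube & Gaussian nuisance\\
\hline
small, balanced \cite{glasgow} & small & $\tO(d)$ & \\
default (Theorem~\ref{thm:lower}) & any stable schedule & $\tilde\Omega(d^{3/2})$ & $\tilde\Omega(d^2)$\\
default (Theorem~\ref{thm:upper}) & large, then decayed & $\tO(d)$ & $\tO(d)$\\
\hline
\end{tabular}
\end{center}
The last two rows can be run with the same network, initialization, loss and batch size, so the step size alone changes the exponent.

Joint training of the layers amplifies the good neurons in \cite{glasgow}. From the default initialization it is the obstacle. The second layer finds the initial features useless and shrinks, and the gradient of the first layer shrinks with it. Large steps hide this information from the second layer while leaving the signal in the gradient intact.

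\subsection{Related Work}
\paragraph{Learning Low-Dimensional Functions with SGD.}
The analysis of \cite{glasgow} has been extended to Gaussian inputs \cite{braun} and to data with a spurious feature \cite{labonte}. The lower bounds for SGD in \cite{bgj,barzilai} are governed by the information exponent, and are only near-linear when that exponent is two. A quickly fitted outer layer is known to square the correlation seen by the inner layer, from two-timescale analyses \cite{bbss,bbp}. Theorem~\ref{thm:lower} shows that this slowdown arises with a single step size, and that neither the initial transient nor SGD noise avoids it.

\paragraph{Large Step Sizes.}
Wide networks in the standard parameterization are lazy at stable step sizes \cite{yanghu}. That theory does not give our lower bound, which covers training times superpolynomial in the width. Haas et al.\ \cite{haas} showed that, under the cross-entropy loss, larger steps let the logits diverge while the activations stay bounded. Theorem~\ref{thm:upper} operates in their regime. Their analysis concerns a fixed number of steps and does not address sample complexity.

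Generalization benefits of large steps have been proved for data with several kinds of features \cite{lwm,lu} and for threshold neurons \cite{ahn}. Optimization benefits are known for separable data \cite{wbty}. A single large first-layer step learns features \cite{ba,dls}, but needs about $d^2$ samples at information exponent two. In the catapult mechanism \cite{lewk,zhu}, instability acts by reducing the sharpness. In our search phase all but one of the neurons keep essentially their initial weights. To our knowledge, no earlier work proves a polynomial separation between stable and unstable step sizes for a default-initialized network and a target that requires escaping a saddle.

\subsection{Organization of Paper}
Section~\ref{sec:setup} gives the model, Section~\ref{sec:results} the theorems, and Section~\ref{sec:overview} the ideas behind them. Section~\ref{sec:disc} discusses what remains open. The Appendix contains the proofs.

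\subsection{Notation}
Asymptotics refer to $d\to\infty$, and $\tO,\tilde\Omega$ hide fixed powers of $\log d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $G$ for a standard Gaussian, with density $\phi$ and distribution function $\Phi$. We set $c_0=\phi(0)$ and $\gamma=c_0^2=1/(2\pi)$.

\section{Model and Setting}\label{sec:setup}
\subsection{Data.}
An input is $x=z+\xi\in\mathbb R^d$. The vector $z$ consists of uniform signs on the first $k$ coordinates. The independent vector $\xi$ occupies the other coordinates, and has i.i.d.\ entries that are either uniform signs (\emph{Boolean nuisance}) or standard Gaussians (\emph{Gaussian nuisance}). The label $y\in\{\pm1\}$ is a function of $z$.

For XOR, $k=2$ and $y=-x_1x_2$. The clusters $z=\pm\mu_1$ have label $+1$ and the clusters $z=\pm\mu_2$ have label $-1$, where $\mu_1=e_1-e_2$ and $\mu_2=e_1+e_2$. With Boolean nuisance this is the distribution of \cite{glasgow}.

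\subsection{Training.}
\paragraph{Model.} The network is $f(x)=\sum_{j=1}^p a_j\sigma(w_j\cdot x)$, where $\sigma(t)=\max(t,0)$ and $\sigma'(0)=0$. The matrix $W$ has rows $w_j$.

\paragraph{Initialization.} Independently, $w_j\sim\mathcal N(0,I/d)$ and $a_j\sim\mathcal N(0,1/p)$.

\paragraph{Minibatch SGD.} As in \cite{glasgow}, the loss is $L(f)=\E\,2\log(1+e^{-yf(x)})$. The negative derivative of the integrand in $f(x)$ is the residual
\[
r(x)=y-\psi(f(x)),\qquad \psi(t):=\tanh(t/2).
\]
Step $t$ draws $m_t$ fresh samples, with empirical average $\hat\E$, and simultaneously updates
\[
a_j\leftarrow a_j+\eta_t\hat\E[r\,\sigma(w_j\cdot x)],\qquad
w_j\leftarrow w_j+\eta_t a_j\hat\E[r\,\sigma'(w_j\cdot x)\,x].
\]
The pair $(\eta_t,m_t)$ may depend on the past. We write $f_t$ for the network after $t$ steps.

\begin{definition}
A schedule is \emph{stable} if $\eta_t\le 1/p$ and $\eta_t/m_t\le 1/d$ for all $t$.
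\end{definition}
For $p\le d$, the Gauss--Newton matrix at initialization has top eigenvalue of order $p$ and trace of order $d$. Up to constants, these are therefore the classical conditions for mean-square stability of minibatch SGD on the linearized model \cite{jain}.

\section{Main Results}\label{sec:results}
The lower bound holds for every junta with no Fourier weight in degrees zero and one.

\begin{theorem}[Stable step sizes]\label{thm:lower}
Fix $k$ and a label with $\E y=0$ and $\E[yz]=0$, such as XOR. Let $\alpha=3/2$ for Boolean nuisance and $\alpha=2$ for Gaussian nuisance. There are constants $C_*,c>0$ such that the following holds whenever $\log^{C_*}d\le p\le d^{1/C_*}$. For any stable schedule, with probability $1-o(1)$, every iterate computed from at most $d^{\alpha}/p^{C_*}$ samples satisfies
\[
L(f_t)\ge L(0)-o(1)\qquad\text{and}\qquad \P_x[yf_t(x)\le0]\ge c .
\]
\end{theorem}

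\begin{theorem}[Large step size with decay]\label{thm:upper}
Consider XOR with either nuisance. Let $\log^{C_*}d\le p\le\exp(\log^{1/4}d)$ for a large constant $C_*$, and put $\Lambda=\lceil\log^{10}d\rceil$. Run SGD with batch size $dp^{22}$ and step size
\begin{enumerate}
\item $\Lambda^2/p$ until the first time $T_1$ at which $\|a\|\ge\Lambda^{0.6}$;
\item $\Lambda/p$ for the next $\lceil1.2\sqrt2\,(p/\Lambda)\log\Lambda\rceil$ steps;
\item $1/p$ for $\Lambda^3$ further steps.
\end{enumerate}
With probability $1-o(1)$, training ends within $p^2$ steps and the last iterate has loss $O(1/\Lambda)$.
\end{theorem}

At width $p=\lceil\log^{C_*}d\rceil$, Theorem~\ref{thm:upper} uses at most $dp^{24}=\tO(d)$ samples. At the same width, every stable schedule still has trivial loss after $d^\alpha/\mathrm{polylog}(d)$ samples.

\section{Proof Overview}\label{sec:overview}
This section is informal. For a neuron $(a,w)$ in the XOR problem, write
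\[
u=w\cdot\mu_1,\qquad v=w\cdot\mu_2,\qquad s=\|w_\perp\|,
\]
where $w_\perp$ is the nuisance part of $w$. Initially $s\approx1$, and $u,v$ are of order $d^{-1/2}$.

\subsection{Readout Collapse}
Measure time by the sum of the step sizes. The term $y$ in the residual gives $\dot u\approx c_0au$ and $\dot v\approx-c_0av$. A neuron therefore finds a feature only when $|\int a|$ reaches order $\log d$. The term $-\psi(f)$ pulls $f$ toward zero. The features are almost independent, so it contracts $a$ at a constant rate, and the initial readout is gone long before its integral becomes large.

What remains of $a$ is SGD noise of size about $d^{-1/2}$ at most. This cannot help before time $\sqrt d$, and each unit of time costs at least $d$ samples. The noise also changes sign rapidly. With Gaussian nuisance we exploit this by summation by parts and reach time $d$. The main work is to show that the features stay nondegenerate throughout, so that the contraction never stops.

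\subsection{Phase 1}
One step adds about $\gamma\eta p\,\E r$ to the output, uniformly in $x$. When $\eta p=\Lambda^2$, the output alternates between a large positive and a large negative value. Then $\psi(f(x))$ is an alternating sign that does not depend on $x$, and its effect cancels over two steps. The neurons follow the surrogate loss $-\E[yf]$ of \cite{glasgow}, although the network is far from small. The neuron with the largest $|a_j|$ reaches a cluster direction, say $\mu_1$, well before any other does.

\subsection{Phase 2}
A single ReLU classifies only the cluster $\mu_1$. The other three clusters can be separated by an affine function of $z$. After the first decay the oscillation has period three, and the remaining neurons jointly grow the linear part of this function.

The orbit may now drift toward the curved part of the loss. We show that it cannot enter: a very small loss of saturation changes the next jump enough to undo the drift. After the second decay only an additive constant remains to be fitted, which is a convex problem.

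\section{Conclusion and Discussion}\label{sec:disc}
From the default initialization, the sample complexity of SGD is not determined by the information exponent. It also depends, polynomially, on whether training is stable. Several questions remain.

\paragraph{Narrow vs Wide.} Theorem~\ref{thm:lower} covers widths up to a small power of $d$. We do not prove it for larger widths, for deeper networks, or with biases. The exponents of $p$ and $\log d$ are not optimized.

\paragraph{Boolean vs Gaussian Nuisance.} We expect $d^2$ to be the right lower bound on the hypercube too. Our cancellation argument would need a finer local limit theorem along the whole trajectory.

\paragraph{Decayed vs Constant Step Size.} A constant large step already finds a feature (Lemma~\ref{lem:p1}). The decays are used to finish learning, and the first is triggered by $\|a\|$. We do not know whether they are necessary. We also leave open the window $1<\eta p<\Lambda^2$ and the noisy regime $\eta/m>1/d$.

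\appendix
\section{Notation and Organization}
The constants $c,C$ may change from line to line. Neither they nor the powers hidden in $\tO$ depend on $C_*$, which is chosen last. In particular $\tO(1)\le p^{0.01}$.

A quantity is \emph{negligible} if it is $d^{-\omega(1)}$. A statement holds for \emph{most} $x$ if it fails with negligible probability. For example, $|w\cdot x|\le\|w\|\log d$ for most $x$. We combine only polynomially many such statements, and all integrands have polynomially bounded moments. The exceptional sets therefore contribute negligibly to expectations.

We abbreviate $\sigma_j=\sigma(w_j\cdot x)$ and $\sigma_j'=\sigma'(w_j\cdot x)$. A coordinate $i$ is \emph{Boolean} if $x_i$ is a sign, and
\[
\rho:=d^{-1/2}+\max_{i\text{ Boolean}}\|We_i\|.
\]
Appendix~\ref{app:aux} collects general tools. Appendices~\ref{app:p1}--\ref{app:thm} prove Theorem~\ref{thm:upper}, and Appendix~\ref{app:lb} proves Theorem~\ref{thm:lower}.

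\section{Auxiliary Lemmas}\label{app:aux}
\subsection{From Booleans to Gaussians}

\begin{lemma}[Initialization]\label{lem:init}
With probability $1-o(1)$, initially $\|a\|=1+o(1)$, $\|a\|_\infty\le2\sqrt{\log p/p}$, $\|WW^T-I\|\le d^{-1/3}$ and $\rho\le C\sqrt{p/d}$. Moreover, every row $w$ of $W$ has the following properties.
\begin{enumerate}
\item $\|w\|_\infty\le\log d/\sqrt d$ and $\|w\|_3^3\le C/\sqrt d$.
\item At least $d/4$ nuisance coordinates satisfy $\sqrt d|w_i|\in[\frac12,2]$.
\item $\sum_{i>k}\sin^2(\theta w_i)\ge c\min(\theta^2,d)$ for all $|\theta|\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
All but item 3 are standard Gaussian estimates. For $|\theta|\le\sqrt d/2$, item 3 follows from item 2. For larger $|\theta|$, each term has mean $(1-e^{-2\theta^2/d})/2\ge c$. Apply Hoeffding's inequality on a polynomially fine net of values of $\theta$.
\end{proof}
We assume these properties from now on.

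\begin{lemma}[Slabs]\label{lem:slab}
Suppose $\|w_j-w_j^{(0)}\|\le1/20$, and let $X$ be $w_j\cdot x$ with at most $k+1$ coordinates deleted. Then $\P[X\in J]\le C(|J|+d^{-1/2})$ for every interval $J$. If the hypothesis holds for all $j$ and $\|a\|\le2$, then for every Boolean $i$,
\[
|\E[y\sigma_j]|\le C\rho,\qquad |\E[y\sigma_j'x_i]|\le C\rho,\qquad |\E[\psi(f)\sigma_j'x_i]|\le C\rho\min(1,p\|a\|).
\]
\end{lemma}
\begin{proof}
At least $d/8$ of the remaining nuisance coefficients exceed $1/(4\sqrt d)$ in absolute value. The first claim is then the Erd\H os--Littlewood--Offord inequality, or the Gaussian density bound.

Both $y$ and $yx_i$ have mean zero and depend on at most $k+1$ coordinates. Deleting those coordinates changes $\sigma_j$ by at most $C\rho$, and changes $\sigma_j'$ with probability at most $C\rho$. This gives the first two estimates.

For the third, pair $x$ with its flip in coordinate $i$. The flip changes $f$ by at most $2\|a\|\rho$, and changes $\sigma_j'$ with probability at most $C\rho$. Finally, $|\psi(f)|\le\min(1,\|a\|\|Wx\|)$, and $\|Wx\|\le p$ for most $x$.
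\end{proof}

\begin{lemma}[Invariance]\label{lem:inv}
Let $M$ have at most $p+1$ rows, with entries at most $2p/\sqrt d$ in absolute value in the Boolean columns. Suppose its first row $M_1$ has norm at least $1/2$. Let $F$ be $p$-Lipschitz and bounded by $p$, and let $b\in\mathbb R$. Replacing $x$ by a standard Gaussian vector changes $\E F(Mx)$ and $\E[F(Mx)\sigma'(b+M_1\cdot x)]$ by at most $d^{-1/20}$.
\end{lemma}
\begin{proof}
Put $\lambda=d^{-1/12}$. Replace $\sigma'$ by a ramp of width $\lambda$, at cost $Cp\lambda$ by Berry--Esseen. The test function is now $2p/\lambda$-Lipschitz. Convolving it with $\mathcal N(0,\lambda^4I)$ costs $p^{O(1)}\lambda$ and bounds its third derivatives by $p^{O(1)}\lambda^{-5}$. Replacing the Boolean coordinates one at a time, as in Lindeberg's argument, then costs $p^{O(1)}\lambda^{-5}d^{-1/2}=p^{O(1)}\lambda$.
\end{proof}
When a test function has a factor of linear growth, we first truncate that factor at $C\log d$.

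Call a unit vector $\hat w$ in the nuisance coordinates \emph{regular} if, for some $j$,
\[
\|\hat w-w_{j,\perp}^{(0)}\|\le1/p\qquad\text{and}\qquad\|\hat w-w_{j,\perp}^{(0)}\|_\infty\le p/\sqrt d.
\]
For Gaussian nuisance, call every such unit vector regular. This notion plays the role of the well-spread vectors of \cite{glasgow}. Item 3 below uses the idea that generic coefficients improve on Berry--Esseen \cite{ks}.

\begin{lemma}[Regular directions]\label{lem:reg}
Let $\hat w$ be regular, $X=\hat w\cdot\xi$ and $|b|\le30$. Then
\begin{enumerate}
\item $\E\sigma(b+X)=\E\sigma(b+G)+O(d^{-1/20})$;
\item $\E[\sigma'(b+X)\xi]=\phi(b)\hat w+h$, where $\|h\|_\infty\le C/\sqrt d$ and $\|h\|\le Cd^{-1/40}$;
\item $\P[X>-b]-\P[X>b]=D(b)+O((|b|+d^{-1/2})/p)$, where $D(b):=2\Phi(b)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Gaussian case is exact, so let $\xi$ be Boolean. Item 1 is Lemma~\ref{lem:inv}.

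For item 2, regularity gives $\|\hat w\|_3^3\le C/\sqrt d$. By Berry--Esseen,
\[
\E[\sigma'(b+X)\xi_i]=\tfrac12\sgn(\hat w_i)\,\P\big[-|\hat w_i|<b+X-\hat w_i\xi_i\le|\hat w_i|\big]=\phi(b)\hat w_i+O(d^{-1/2}).
\]
This bounds $\|h\|_\infty$. Next, $\|h\|^2=\E[\sigma'(b+X)\,h\cdot\xi]-\phi(b)\,h\cdot\hat w$ is the difference between an expectation and its Gaussian counterpart. Lemma~\ref{lem:inv} bounds it by $O(d^{-1/20})$.

For item 3, let $T=cp\sqrt d$. Since $\sin^2(s+t)\ge\frac12\sin^2s-t^2$, Lemma~\ref{lem:init} gives $\sum_i\sin^2(\theta\hat w_i)\ge c\min(\theta^2,d)$ for $|\theta|\le T$. The characteristic function $\prod_i\cos(\theta\hat w_i)$ is therefore negligible for $\log d\le|\theta|\le T$. For $|\theta|\le\log d$ it equals $e^{-\theta^2/2}+O(\theta^4p^2/d)$. So it is within $1/p$ of $e^{-\theta^2/2}$ in $L^1[-T,T]$.

For any interval $J$, Selberg's construction \cite{vaaler} gives functions $F_-\le\one_J\le F_+$ with Fourier support in $[-T,T]$ and $\int|F_\pm-\one_J|=2\pi/T$. Fourier inversion gives $|\E F_\pm(X)-\E F_\pm(G)|\le(|J|+2\pi/T)/p$, and the claim follows.
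\end{proof}

\subsection{Concentration and Balance}
\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item For any $\beta$, $W$ and $z$, and for most $\xi$, the sum $\sum_j\beta_j\sigma_j$ is within $C\|\beta\|\|W_\perp\|\log d$ of its mean over $\xi$. Here $W_\perp$ has rows $w_{j,\perp}$.
\item Let $m=dp^{22}$. Except with negligible probability, the minibatch gradient of a neuron differs from the population gradient by at most $\|w\|p^{-10}/\sqrt d$ in $a$, and by at most $|a|p^{-10}/\sqrt d$ in each coordinate of $w$. In that case one step satisfies
\[
|\Delta a|\le3\eta\|w\|,\qquad\|\Delta w\|\le3\eta|a|,\qquad|\Delta(\|w\|^2-a^2)|\le9\eta^2(a^2+\|w\|^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The sum in item 1 is a difference of two convex $\|\beta\|\|W_\perp\|$-Lipschitz functions of $\xi$. Apply Talagrand's convex concentration inequality or Gaussian concentration. Item 2 follows from the sub-Gaussian Hoeffding inequality and $|r|\le2$. Its last bound uses the identity $w\cdot\Delta w=a\Delta a$, as in \cite{glasgow}.
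\end{proof}

\section{Phase 1}\label{app:p1}
In Appendices~\ref{app:p1}--\ref{app:thm} we assume that Lemma~\ref{lem:conc}(2) holds for all neurons during the first $p^2$ steps. Put $R=\Lambda^{0.6}$. Note that $\log d\le\Lambda^{0.1}$ and that every step size is $\tO(1/p)$.

Relabel the neurons so that $a_*:=|a_1^{(0)}|$ is the largest initial readout weight. The other neurons form the \emph{bulk}, whose output is $g_t(x)=\sum_{j\ge2}a_j\sigma_j$. Let $\bar\psi=\E\psi(f_0)$.

\begin{lemma}[Generic initialization]\label{lem:gen}
With probability $1-o(1)$, the following hold at initialization.
\begin{enumerate}
\item $a_*\ge p^{-1/2}$, $|a_j|\le(1-\log^{-2}p)a_*$ for $j\ge2$, and $|u_1|,|v_1|\ge d^{-1/2}/\log p$.
\item $|f_0(x)|\le\log d$ for most $x$, and $\sum_j\sigma(w_j\cdot x)\sigma(w_j\cdot x')=\gamma p+\tO(\sqrt p)$ for most $(x,x')$.
\item $\Lambda^{-0.1}\le|\bar\psi|\le1-\Lambda^{-0.1}$. The three numbers $\gamma\Lambda^2\bar\psi$ and $\gamma\Lambda^2\bar\psi\pm\sqrt2R^2$ are at distance at least $\Lambda^{0.9}$ from $\frac{\gamma\Lambda}2\mathbb Z$.
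\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the second largest value $q$ of $\sqrt p|a_j|$, which lies in $[1,2\sqrt{\log p}]$ with probability $1-o(1)$. The largest value then has density at most $Cq$. So the gap in item 1 fails with probability $O(q^2/\log^2p)=o(1)$. The rest of item 1 is immediate.

For item 2, fix $x,x'$ with squared norms $d+\tO(\sqrt d)$ and inner product $\tO(\sqrt d)$. By Gaussian and Bernstein bounds, the claims fail with negligible probability over the weights. Apply Fubini's theorem and Markov's inequality.

For item 3, write $a=\tilde a+Z\one/p$, where $Z=\sum_ja_j$ is a standard Gaussian independent of $\tilde a$. Then $f_0=\tilde f+Z\bar\sigma$, where $\bar\sigma=p^{-1}\sum_j\sigma_j=c_0+o(1)$ for most $x$, and $\E\|\tilde f\|_{L^2}^2\le1$. Fix $A>0$. When $\|\tilde f\|_{L^2},|Z|\le A$, we have $\partial_Z\bar\psi=\E[\psi'(f_0)\bar\sigma]\ge c(A)>0$. So $\bar\psi$ has bounded density on this event. The excluded subset of $[-1,1]$ has measure $O(\Lambda^{-0.1})$. Let $d\to\infty$ and then $A\to\infty$.
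\end{proof}

We assume these properties too. The training problem is invariant under $z\mapsto-z$ and under $(x_2,a)\mapsto(-x_2,-a)$, with the matching sign changes in $W$. So we may take $a_1^{(0)}>0$ and $u_1^{(0)}>0$.

Call the bulk \emph{quiet} if $|a_j|+\|w_j-w_j^{(0)}\|\le\Lambda^3/\sqrt p$ for all $j\ge2$.

\begin{lemma}[Output recursion]\label{lem:rec}
If the bulk is quiet, then $g_{t+1}(x)=g_t(x)+\gamma\eta p\,\E r_t+\tO(p^{-1/2})$ for most $x$.
\end{lemma}
\begin{proof}
The change in the $w_j$ contributes $\tO(\eta)$. Up to minibatch error, the change in the $a_j$ contributes $\eta\E_{x'}[r_t(x')\sum_{j\ge2}\sigma(w_j\cdot x)\sigma(w_j\cdot x')]$. By Lemma~\ref{lem:gen}(2) and quietness, the inner sum is $\gamma p+\tO(\sqrt p)$ for most pairs.
\end{proof}

Let $\omega^2=v_1^2/2+s_1^2$ be the squared norm of the part of $w_1$ orthogonal to $\mu_1$.

\begin{lemma}[Output of Phase 1]\label{lem:p1}
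We have $T_1\le p^{3/2}$, and the following hold at time $T_1$.
\begin{enumerate}
\item $a_1,u_1>0$, $a_1^2=R^2+O(1)$, $u_1^2=2R^2+O(1)$ and $\omega\le1+o(1)$.
\item For $j\ge2$, we have $a_j=a_j^{(0)}+\tO(1/p)$, $|u_j|+|v_j|\le p^{-10}$ and $w_{j,\perp}=\lambda w_{j,\perp}^{(0)}+\tO(1/p)$. Here $\lambda=1-O(\Lambda^{2.1}/\sqrt p)$ does not depend on $j$.
\item For most $x$, $g_{T_1}(x)=F+O(\log d)$, where $F$ is $-\gamma\Lambda^2\bar\psi$ or $\gamma\Lambda^2(\sgn\bar\psi-\bar\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\eta=\Lambda^2/p$. By Lemmas~\ref{lem:slab} and \ref{lem:conc}, the first step changes each $a_j$ by $\tO(1/p)$ and each $w_j$ by $\tO(p^{-3/2})$. It changes each Boolean coordinate of $w_j$ by $\tO(1/(p\sqrt d))$. Set
\[
\tau_*=(1+\log^{-2.5}p)\frac{\log d}{2c_0a_*}\le2\sqrt p\log d,\qquad\chi_t=(-1)^t\sgn\bar\psi .
\]
We prove by induction on $1\le t\le\min(T_1,\tau_*/\eta)$ that
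\begin{equation}\label{eq:ind}
\chi_tf_t(x)\ge\Lambda\text{ for most }x,\quad\text{the bulk is quiet},\quad|u_j|+|v_j|\le p^{-10}\text{ for }j\ge2.
\end{equation}
In this range $|a_1|\le2R$, so Lemma~\ref{lem:conc} gives
\begin{equation}\label{eq:bal}
\|w_1\|^2=a_1^2+1+\tO(p^{-1/2}).
\end{equation}

\paragraph{A saturated step.} Under \eqref{eq:ind}, the residual is $y-\chi_t$ up to negligible error. Let $X=w_\perp\cdot\xi$. When $\chi_t=-1$, the population update of a neuron is
\begin{equation}\label{eq:exact}
\begin{aligned}
\Delta a&=\tfrac\eta2\E|u+X|,&\Delta u&=\eta a\,(\P[X>-u]-\P[X>u]),\\
\Delta v&=0,&\Delta w_\perp&=\tfrac{\eta a}2\E[(\sigma'(u+X)+\sigma'(-u+X))\xi].
\end{aligned}
\end{equation}
When $\chi_t=1$, exchange $u$ with $v$ and replace $\eta$ by $-\eta$.

Suppose $|a|,|u|,|v|\le3$, $s\in[0.1,2]$, and $w_\perp/s$ is regular. By Lemmas~\ref{lem:reg} and \ref{lem:conc}, the actual update for $\chi_t=-1$ is
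\begin{equation}\label{eq:gauss}
\begin{aligned}
\Delta a&=\tfrac\eta2\E|u+sG|+O(\eta p^{-10}),&\Delta u&=\eta a\big[D(u/s)+O((|u|+d^{-1/2})/p)\big],\\
\Delta s&=\eta a\phi(u/s)+O(\eta p^{-10}),&\Delta v&=O(\eta|a|p^{-10}d^{-1/2}),
\end{aligned}
\end{equation}
with the same modification for $\chi_t=1$. The direction $w_\perp/s$ moves by $O(\eta p^{-10})$ in $\ell_2$ and by $O(\eta/\sqrt d)$ in $\ell_\infty$. Since $\tau_*=\tO(\sqrt p)$, it stays regular as long as the bounds on $a,u,v,s$ hold.

\paragraph{The bulk.} For a bulk neuron, \eqref{eq:gauss} reads
\[
(a,s)\leftarrow(a-\chi_tc_0\eta s,\ s-\chi_tc_0\eta a)+O(\eta p^{-10}).
\]
Two consecutive linear maps of this form compose to $(1-\gamma\eta^2)I$. Let $t'\in\{1,2\}$ have the parity of $t$. Then
\begin{equation}\label{eq:scale}
(a_j,w_j)^{(t)}=\lambda_t\,(a_j,w_j)^{(t')}+O(p^{-9}),\qquad\lambda_t=(1-\gamma\eta^2)^{(t-t')/2}=1-O(\Lambda^{2.1}/\sqrt p).
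\end{equation}
So the bulk stays quiet, and $a_j=a_j^{(0)}+\tO(1/p)$.

Now use $|D(b)|\le2c_0|b|$ and Lemma~\ref{lem:gen}(1). Each pair of steps multiplies $|u_j|+d^{-1/2}$ and $|v_j|+d^{-1/2}$ by at most $1+2c_0\eta a_*(1-\frac13\log^{-2}p)$. Since $\log d\ge\log^4p$, up to time $\tau_*$ we get
\[
|u_j|+|v_j|\le\tO(1)\,d^{-1/(8\log^2p)}\le p^{-11}.
\]

\paragraph{The oscillation.} Lemma~\ref{lem:rec} gives, for most $x$,
\[
g_1=g_0-\gamma\Lambda^2\bar\psi+o(1),\qquad g_2=g_1+\gamma\Lambda^2\sgn\bar\psi+o(1).
\]
By \eqref{eq:scale} and homogeneity, $g_t=\lambda_t^2g_{t'}+o(1)=g_{t'}+o(1)$. Lemma~\ref{lem:gen} then gives $\chi_tg_t\ge c\Lambda^{1.9}$. By \eqref{eq:bal}, neuron $1$ contributes only $O(R^2\log d)=O(\Lambda^{1.3})$. This closes the induction. It also proves items 2 and 3, once we know that $T_1\le\tau_*/\eta$.

\paragraph{Neuron 1.} We drop the index. While $a>0$, \eqref{eq:exact} shows that a step with $\chi_t=-1$ increases $\omega^2$ by at most $\eta a\E|X|+\tO(\eta^2)$. A step with $\chi_t=1$ decreases it by $\eta a\E|v+X|\ge\eta a\E|X|$, up to the same error. The quantity $a\E|X|$ changes by $\tO(\eta)$ per step. Hence $\omega\le1+\tO(p^{-1/2})$.

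We claim that until $u$ reaches $2$,
\[
a\ge(1-p^{-1/4})a_*,\qquad|v|\le p/\sqrt d,\qquad s\ge0.1,\qquad u\ge u^{(0)}/2.
\]
These bounds and \eqref{eq:bal} make \eqref{eq:gauss} valid. They persist because a pair of steps has the following effects.
\begin{itemize}
\item $|v|$ grows by at most $C\eta/(p\sqrt d)$, since the main term in its update contracts it.
\item $a$ decreases by at most $C\eta^2a+C\eta p^{-10}$, since $\E|u+sG|\ge\E|sG|$.
\item $s+c_0u$ decreases by at most $\tO(\eta/p)$. Indeed, $\P[|G|>b]\le e^{-b^2/2}$ gives $\phi(b)+c_0D(b)\ge c_0$ for $b\ge0$. Thus $s\ge1-2c_0-o(1)>0.1$.
\item $u$ is multiplied by at least $1+c\eta a_*$. While $u\le1/p$, the factor is at least $1+2c_0\eta a_*(1-p^{-1/5})$.
\end{itemize}
So $u$ reaches $2$ at a step $t$ with $\eta t\le(1+Cp^{-1/5})(\log d+C\log p)/(2c_0a_*)$.

Afterwards, \eqref{eq:bal} gives $a^2=u^2/2+\omega^2-1+o(1)$. The steps are small, so $a$ stays positive and $a\ge u/3$. Chebyshev's inequality gives $\P[|X|<u]\ge1/2$. By \eqref{eq:exact}, each pair of steps multiplies $u$ by at least $1+\eta/7$. Hence $\|a\|$ reaches $R$ within $O(\log\Lambda)/\eta$ further steps. As $\log p/\log d\le\log^{-3}p$, we obtain $T_1\le\tau_*/\eta\le p^{3/2}$.

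At time $T_1$ we have $\|a\|^2=R^2+o(1)$, and the bulk contributes $1+o(1)$ to this sum. Item 1 now follows from \eqref{eq:bal}.
\end{proof}

\section{Phase 2}\label{app:p2}
Now $\eta=\Lambda/p$. The phase lasts $O(\log\Lambda)/\eta$ steps and ends at a time $T_2$.

\begin{lemma}[Output of Phase 2]\label{lem:p2}
There is a number $\beta_*$ with $|\beta_*|\le2\Lambda$ such that $y(f_{T_2}(x)+\beta_*)\ge c\Lambda^{0.8}$ for most $x$.
\end{lemma}

Call neuron $1$ \emph{settled} if $a_1\in[R/2,2R]$, $u_1\in[R,2R]$ and $\omega\le2$. In that case, for most $x$, it is inactive when $z=-\mu_1$, and
\begin{equation}\label{eq:win}
a_1\sigma_1=a_1u_1\one(z=\mu_1)+O(\Lambda^{0.7}).
\end{equation}

\subsection{Entering the Orbit of Period Three}
During the first $O(\Lambda)$ steps each neuron moves by $\tO(1/p)$. So items 1 and 2 of Lemma~\ref{lem:p1} persist, with the weaker bound $|u_j|+|v_j|=\tO(1/p)$.

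Suppose $g_t=F'+O(\log d)$ for most $x$, where $F'\in F+\frac{\gamma\Lambda}2\mathbb Z$. This holds at $T_1$. Since $\Lambda$ is an integer, Lemma~\ref{lem:gen}(3) and \eqref{eq:win} give $|f_t|\ge\Lambda^{0.9}/2$ for most $x$. Up to negligible error,
\[
\E r_t=\begin{cases}1&F'<-\sqrt2R^2,\\ 1/2&-\sqrt2R^2<F'<0,\\ -1&F'>0.\end{cases}
\]
By Lemma~\ref{lem:rec}, the next step adds $\gamma\Lambda\E r_t$ to $F'$, with error $\tO(p^{-1/2})$. So $F'$ stays in the same coset. Within $O(\Lambda)$ steps we reach a time $t_0$ with $F'\in(0,\gamma\Lambda/2)$. The next two values are $F'-\gamma\Lambda$ and $F'-\gamma\Lambda/2$, both negative.

Call a step $t\ge t_0$ \emph{high} if $t\equiv t_0\pmod3$, and \emph{low} otherwise. Put $\chi_t=1$ for high steps and $\chi_t=-1$ for low steps. Define the \emph{defect}
\[
e_t(x)=(\chi_t-\psi(f_t(x)))\one(z\ne\mu_1),\qquad\delta_t=\E|e_t|.
\]
The function $e_t$ has the constant sign $\chi_t$. Our inductive hypothesis is
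\begin{equation}\label{eq:hyp}
\delta_t\le2p^{-3/4},\qquad|g_t(x)|\le\Lambda\text{ for most }x.
\end{equation}
It holds at $t_0,t_0+1,t_0+2$, with negligible defects.

\subsection{Inductive Lemmas}
\begin{lemma}[Growth of the linear part]\label{lem:lin}
Suppose \eqref{eq:hyp} holds on $[t_0,t)$, where $t\le T_2$. At time $t$, the bulk is quiet and neuron $1$ is settled. For most $x$, we have $\sum_{j\ge2}u_j\sigma_j=\tO(1)$ and
\[
g_t(x)=F_t-\tfrac12V_t\,\mu_1\cdot z+O(\Lambda^{0.5}).
\]
Here $F_t$ and $V_t$ do not depend on $x$, and $|V_t|\le C\Lambda^{0.8}$. If $t=T_2$, then $V_t\ge c\Lambda^{0.8}$.
\end{lemma}
\begin{proof}
We argue by induction on $t$. At earlier times, \eqref{eq:win} and \eqref{eq:hyp} give $f\ge c\Lambda^{1.2}$ on most of the cluster $\mu_1$. Up to negligible error, the residual is therefore $(y-\chi)\one(z\ne\mu_1)+e$.

Neuron $1$ receives a non-negligible gradient only from the clusters $\pm\mu_2$, where $r\le0$. This gradient leaves $u_1$ unchanged, changes $a_1$ by $O(\eta)$, and increases $\omega^2$ by at most $\tO(\eta^2)$. So the neuron stays settled.

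Consider a bulk neuron, and let $X=w_\perp\cdot\xi$, $N=\E\sigma(X)$ and $h=\E[\sigma'(X)\xi]$. For $b\in\{\pm u,\pm v\}$, symmetry of $X$ and Lemma~\ref{lem:slab} give
\begin{equation}\label{eq:lin}
\begin{gathered}
\E\sigma(b+X)=N+b/2+\tO(1/p),\qquad\P[b+X>0]=1/2+\tO(p^{-1/2}),\\
\E[\sigma'(b+X)\xi]=h+\tO(p^{-1/4}).
\end{gathered}
\end{equation}
The last estimate also uses Cauchy--Schwarz. The main terms of $(\Delta a,\Delta u,\Delta v,\Delta w_\perp)/\eta$ are therefore
\[
(N/2-u/4,\ -a/2,\ 0,\ ah/2)\ \text{ on a low step},\qquad(-N,\ 0,\ 0,\ -ah)\ \text{ on a high step}.
\]
The defect adds $\eta\E[e\sigma_j]=\tO(\eta p^{-3/4})$ to $\Delta a$. It adds $\tO(\eta p^{-5/4})$ to $\Delta u$ and $\Delta v$, and at most $\eta|a|\|e\|_{L^2}=\tO(\eta p^{-7/8})$ to $\Delta w_\perp$.

In one step, $a$ changes by $\tO(1/p)$, and $w$ and $N$ change by $\tO(p^{-3/2})$. By Lemma~\ref{lem:slab}, $h$ changes by $\tO(p^{-1/4})$. Any three consecutive steps $l$ consist of one high and two low steps. Their total effect is thus
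\begin{equation}\label{eq:three}
\begin{gathered}
\Delta a=-\eta u/2+\eta\textstyle\sum_l\E[e_l\sigma_j]+\tO(\eta/p),\qquad\Delta u=-\eta a+\tO(\eta/p),\\
|\Delta v|+\|\Delta w_\perp\|=\tO(\eta p^{-3/4}).
\end{gathered}
\end{equation}

The linear map on $(a,u)$ has eigenvalues $1\pm\eta/\sqrt2$. Let $n=\lfloor(t-t_0)/3\rfloor$ and
\[
A_\pm=\tfrac12\big[(1+\eta/\sqrt2)^n\pm(1-\eta/\sqrt2)^n\big].
\]
By the choice of the length of the phase, $A_\pm=O(\Lambda^{0.4})$, and $A_\pm=\Theta(\Lambda^{0.4})$ at $T_2$. Solving \eqref{eq:three} gives, with errors $\tO(p^{-3/4})$,
\[
a_j=A_+a_j^{(0)},\qquad u_j=-\sqrt2A_-a_j^{(0)},\qquad v_j=0,\qquad w_{j,\perp}=\lambda w_{j,\perp}^{(0)}.
\]
Hence the bulk is quiet, its readout has norm $O(\Lambda^{0.4})$, and its nuisance weights have spectral norm at most $2$. The formula for $g_t$ follows from \eqref{eq:lin} and Lemma~\ref{lem:conc}(1), with
\[
F_t=\sum_{j\ge2}a_jN_j,\qquad V_t=-\tfrac12\sum_{j\ge2}a_ju_j=(1+o(1))A_+A_-/\sqrt2+o(1).
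\]

Finally, the mean of $\sigma_j$ on each cluster is $c_0+\tO(p^{-1/2})$. So \eqref{eq:hyp} implies $\sum_{j\ge2}a_j=\tO(1)$ at earlier times. Summing the update of $u$ over $j$ and over time gives $\sum_{j\ge2}u_j=\tO(1)$. Lemma~\ref{lem:conc}(1) now gives $\sum_{j\ge2}u_j\sigma_j=\tO(1)$.
\end{proof}

\begin{lemma}[Saturation restores itself]\label{lem:bar}
The hypothesis \eqref{eq:hyp} holds for all $t\in[t_0,T_2]$.
\end{lemma}
\begin{proof}
Suppose it holds up to $t+2$. By Lemma~\ref{lem:lin} and \eqref{eq:win}, there is $H=C\Lambda^{0.8}$ such that $|f_l(x)-F_l|\le H$ for $l\le t+3$ and most $x$ with $z\ne\mu_1$. Consequently,
\begin{equation}\label{eq:dich}
\chi_lF_l>2H\ \Rightarrow\ \delta_l\text{ is negligible},\qquad\chi_lF_l<-2H\ \Rightarrow\ \delta_l\ge1.
\end{equation}
By Lemma~\ref{lem:rec}, any two of $F_t,F_{t+1},F_{t+2}$ differ by $\gamma\Lambda/2+O(H)$ or by $\gamma\Lambda+O(H)$.

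Multiply the first equation of \eqref{eq:three} by $\sigma_j$ and sum over the bulk. The terms involving $u_j$ contribute $\tO(\eta)$, by Lemma~\ref{lem:lin}. The changes in the $w_j$ and in neuron $1$ also contribute $\tO(\eta)$. Each $e_l$ has constant sign, so the kernel estimate in Lemma~\ref{lem:rec} gives, for most $x$,
\begin{equation}\label{eq:ret}
f_{t+3}(x)-f_t(x)=\Lambda\sum_{l=t}^{t+2}(\gamma+o(1))\chi_l\delta_l+\tO(1/p).
\end{equation}
The right side is $o(1)$, and $\log|\chi-\psi(\cdot)|$ is $1$-Lipschitz. So if $\delta_t\le p^{-3/4}/2$, then $\delta_{t+3}\le p^{-3/4}$.

Otherwise \eqref{eq:dich} forces $|F_t|\le2H$. Then $|F_{t+1}|,|F_{t+2}|>2H$. Their defects are below $1$, so they are negligible. Now \eqref{eq:ret} gives $\chi_t(f_{t+3}-f_t)\ge0$ for most $x$. Hence $\delta_{t+3}$ exceeds $\delta_t$ by at most a negligible amount.

Over the whole phase, the defects therefore stay below $p^{-3/4}$ plus a negligible term. Finally, by \eqref{eq:dich}, one of $F_t,F_{t+1},F_{t+2}$ is at least $-2H$ and another is at most $2H$. So $|F_t|\le\gamma\Lambda+O(H)$. With \eqref{eq:ret} this gives $|g_{t+3}|\le\Lambda$ for most $x$.
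\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:p2}]
Apply Lemmas~\ref{lem:lin} and \ref{lem:bar} at $T_2$. For most $x$, up to $O(\Lambda^{0.7})$, the output equals $F_{T_2}$ on the clusters $\pm\mu_2$ and $F_{T_2}+V_{T_2}$ on $-\mu_1$. On $\mu_1$ it is at least $c\Lambda^{1.2}$. Take $\beta_*=-F_{T_2}-V_{T_2}/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:thm}
By Lemma~\ref{lem:p1}, there are at most $p^2$ steps. In the last $\Lambda^3$ of them each neuron moves by $\tO(1/p)$, so the bulk stays quiet. Lemma~\ref{lem:rec} gives, for most $x$,
\[
f_{T_2+n}=f_{T_2}+\beta_n+\tO(p^{-1/2}),\qquad\beta_0=0,\quad\beta_{n+1}=\beta_n+\gamma\E r_{T_2+n}.
\]
Let $J(\beta)=L(f_{T_2}+\beta)$. This function is convex with $J''\le1/2$, and $\E r_{T_2+n}=-J'(\beta_n)+\tO(p^{-1/2})$. The map $\beta\mapsto\beta-\gamma J'(\beta)$ is nonexpansive, so $\beta_n$ stays within $\tO(p^{-1/2})$ of exact gradient descent on $J$. By Lemma~\ref{lem:p2}, $J(\beta_*)$ is negligible. The standard bound for gradient descent on a smooth convex function yields
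\[
L(f_{T_2+\Lambda^3})\le J(\beta_*)+\frac{\beta_*^2}{2\gamma\Lambda^3}+\tO(p^{-1/2})=O(1/\Lambda).\tag*{$\square$}
\]

\section{Lower Bound for Stable Step Sizes}\label{app:lb}
Condition on an initialization as in Lemma~\ref{lem:init}. Let $\tau_t=\sum_{l<t}\eta_l$. By stability, within the sample budget we have $\tau_t\le\bar\tau:=d^{\alpha-1}/p^{C_*}$. Consider the conditions
\begin{enumerate}
\item[\textbf{S1}] $\|a\|\le2$;
\item[\textbf{S2}] $\|w_j-w_j^{(0)}\|\le1/20$ and $\sum_{l\ne j}(w_j\cdot w_l)^2\le1/20$ for all $j$;
\item[\textbf{S3}] $\rho\le p/\sqrt d$.
\end{enumerate}
Let $S$ be the first time at which one of them fails, or at which the next batch would exceed the budget. All sums over time below are restricted to $t<S$. We show that, with probability $1-o(1)$, the three conditions still hold at time $S$.

\subsection{Collapse of the Readout}
\begin{lemma}[Nondegenerate features]\label{lem:coer}
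Under \textbf{S1}--\textbf{S3}, every unit vector $\beta$ satisfies $\P[|\sum_j\beta_j\sigma_j|\ge c]\ge c$. Hence
\[
K:=\E[\sigma(Wx)\sigma(Wx)^T]\succeq cI,\qquad\Gamma:=\E[f\psi(f)]\ge c\|a\|^2.
\]
\end{lemma}
\begin{proof}
It suffices to bound $\E\min(1,|\sum_j\beta_j\sigma_j|)$ from below. By Lemma~\ref{lem:inv}, we may take $x$ to be Gaussian. By the symmetry $x\mapsto-x$, it suffices to treat the even part $F=\frac12\sum_j\beta_j|w_j\cdot x|$.

Put $G_j=w_j\cdot x/\|w_j\|$ and $\tilde\beta_j=\beta_j\|w_j\|$. By \textbf{S2} and Gershgorin's theorem, the matrix $P_{jl}=(\E G_jG_l)^2$ has its spectrum in $[\frac12,\frac32]$. The Hermite expansion of $|\cdot|$ has only even terms, so $|\mathrm{Cov}(|G_j|,|G_l|)|\le P_{jl}$ and $\mathrm{Var}F\le C$. If $|\E F|$ exceeds a large constant, Chebyshev's inequality finishes the proof.

Otherwise $\|F\|_{L^2}\le C$. Let $Q=\sum_j\tilde\beta_j(G_j^2-1)$. Then $\E[FQ]=c_0\tilde\beta^TP\tilde\beta\ge c$. Hypercontractivity gives $\|Q\|_{L^4}\le3\|Q\|_{L^2}\le C$. By H\"older's inequality, $c\le C\lambda+C\P[|F|>\lambda]^{1/4}$ for every $\lambda>0$. Choose $\lambda$ small.
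\end{proof}

Divide time into blocks $I_n=\{t<S:n\le\tau_t<n+1\}$, and let $t_n$ be the first index of $I_n$. Quantities attached to empty blocks are zero.

\begin{lemma}[Collapse]\label{lem:col}
For every $n$,
\begin{equation}\label{eq:mom}
\E\|a^{(t_n)}\|^2+\E\sum_{t\in I_n}\eta_t\Gamma_t\le C(e^{-cn}+p^3/d).
\end{equation}
With probability $1-o(1)$, \textbf{S1} holds at time $S$ and $\sum_t\eta_t\|a^{(t)}\|^2\le C$.
\end{lemma}
\begin{proof}
Write the update as $a\leftarrow a+\eta(b-q)+\zeta$, where $b=\E[y\sigma(Wx)]$, $q=\E[\psi(f)\sigma(Wx)]$, and $\zeta$ is a martingale difference. We have $\operatorname{tr}K=\frac12\sum_j\|w_j\|^2\le p$ and $\psi(t)^2\le t\psi(t)/2$. With Lemma~\ref{lem:slab} and $\eta/m\le1/d$, this gives
\[
\|q\|^2\le p\Gamma/2,\qquad\|b\|^2\le Cp^3/d,\qquad\E[\|\zeta\|^2\mid\text{past}]\le4\eta p/d.
\]
Since $a\cdot q=\Gamma\ge c\|a\|^2$ and $\eta\le1/p$, we obtain
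\begin{equation}\label{eq:drift}
\|a+\eta(b-q)\|^2\le\|a\|^2-\eta\Gamma/2+C\eta p^3/d.
\end{equation}
Thus $e^{c\tau_t}\|a^{(t)}\|^2-C(p^3/d)\sum_{l<t}\eta_le^{c\tau_l}$ is a supermartingale up to $S$. Optional stopping bounds the first term in \eqref{eq:mom}. Summing \eqref{eq:drift} over $I_n$ bounds the second.

For the last claim, sum the increments of $\|a\|^2$. The cross terms with $\zeta$ form a martingale of variance $O(\bar\tau p/d)$, and $\E\sum\|\zeta\|^2=O(\bar\tau p/d)$. Also $\bar\tau p^3/d=o(1)$. So with probability $1-o(1)$, we have $\|a^{(t)}\|^2+\frac12\sum_{l<t}\eta_l\Gamma_l\le1+o(1)$ for all $t\le S$.
\end{proof}

\subsection{The Features Stay Nondegenerate}
\begin{lemma}\label{lem:S2}
With probability $1-o(1)$, \textbf{S2} holds at time $S$.
\end{lemma}
\begin{proof}
Let $n_0=\lceil\log\log p\rceil$. Before block $n_0$ the readout is not small, and we show that its effect is spread over the neurons. Afterwards a Frobenius bound suffices.

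\paragraph{Before block $n_0$.} Give each sample of step $t$ the weight $\epsilon=\eta_t/m_t\le1/d$. For a unit vector $e$, we have $\E\exp(cd\epsilon(e\cdot x)^2)\le\exp(Cd\epsilon)$. An exponential supermartingale and a net of the sphere give $\|\sum\epsilon xx^T\|\le Cn_0$ with probability $1-o(1)$. Each $w_j^{(t)}-w_j^{(0)}$ is a linear combination of the samples, with coefficients at most $2\epsilon|a_j|$ in absolute value. Hence
\begin{equation}\label{eq:move}
\|w_j^{(t)}-w_j^{(0)}\|^2\le Cn_0\sum_{l<t}\eta_l(a_j^{(l)})^2 .
\end{equation}
Summing over $j$ and using Lemma~\ref{lem:col} gives $\|W\|\le C\sqrt{n_0}$.

Let $\hat w_j=w_j^{(0)}/\|w_j^{(0)}\|$, and define
\[
H_j=(w_l\cdot\hat w_j)_{l\ne j}\in\mathbb R^{p-1},\qquad Y=\max_j\big(|a_j|+\|H_j\|+\|w_j-\hat w_j\|\big).
\]
Initially $Y^2\le C\log p/p$. Along the direction $\hat w_j$, the function $f$ has Lipschitz constant at most $\sum_l|a_l||w_l\cdot\hat w_j|\le2Y$.

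For Gaussian $x$, set the component $G=\hat w_j\cdot x$ to zero. This changes $\psi(f)$ by at most $Y|G|$. For $l\ne j$, it changes $\sigma_l'$ with probability at most $C|w_l\cdot\hat w_j||G|$, conditionally on $G$. Therefore
\[
\E[\psi(f)\sigma_j]=c_0\E\psi(f)+O(Y),\qquad|\E[\psi(f)\sigma_l'\,\hat w_j\cdot x]|\le C(Y+|w_l\cdot\hat w_j|).
\]
By Lemma~\ref{lem:inv}, these estimates hold for our data up to $O(d^{-1/20})$. The corresponding terms with $y$ in place of $\psi(f)$ are $O(\rho\log d)$, by deleting the first $k$ coordinates as in Lemma~\ref{lem:slab}. The martingale parts of all the $a_j$ and $H_j$ have total second moment $O(n_0p/d)$. So with probability $1-o(1)$, these errors accumulate to less than $1/p$.

It follows that $H_j$ moves by at most $C\sum\eta Y+1/p$. The same holds for $a_j$, apart from a shift common to all $j$. Averaging over $j$ and using $\|a\|\le2$ bounds that shift by $C/\sqrt p+C\sum\eta Y$. With \eqref{eq:move} and Cauchy--Schwarz, we obtain
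\[
Y_t^2\le C\log p/p+Cn_0\sum_{l<t}\eta_lY_l^2.
\]
Gr\"onwall's inequality gives $Y^2\le Ce^{Cn_0^2}\log p/p=p^{-1+o(1)}$. Also $\|(w_l\cdot w_j)_{l\ne j}\|\le(1+\|W\|)Y$. So both quantities in \textbf{S2} are $o(1)$.

\paragraph{From block $n_0$ on.} The drift of $W$ in one step has Frobenius norm at most
\[
\eta\|a\|\|\psi(f)\|_{L^2}+\eta\|a\|\max_j\|\E[y\sigma_j'x]\|.
\]
The first term is at most $C\eta\Gamma$. The maximum is at most $1$ for Boolean nuisance. For Gaussian nuisance it is at most $C\rho$, by Lemma~\ref{lem:slab} and the identity $\E[y\sigma_j'\xi]=\E_z[y\,\phi(w_j\cdot z/s_j)]\,w_{j,\perp}/s_j$. The noise in one step has second moment at most $C\eta\|a\|^2$.

By \eqref{eq:mom}, the sums over these blocks satisfy
\[
\E\sum\eta\Gamma\le C(e^{-cn_0}+\bar\tau p^3/d),\qquad\E\sum\eta\|a\|\le C(e^{-cn_0}+\bar\tau p^{3/2}/\sqrt d).
\]
For either value of $\alpha$, the inequalities of Markov and Doob show that $W$ moves by at most $e^{-cn_0}$ in Frobenius norm, with probability $1-o(1)$. Since $\|W\|\le C\sqrt{n_0}$ at the start of block $n_0$, both quantities in \textbf{S2} remain $o(1)$.
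\end{proof}

\subsection{The Signal Does Not Grow}
The next lemma is the source of the larger exponent for Gaussian nuisance.

\begin{lemma}[Cancellation]\label{lem:can}
Let the nuisance be Gaussian, and fix $i\le k$ and $j\le p$. Put $\kappa_t=\E[y\sigma_j'x_i]$, evaluated at time $t$. Then
\[
\E\max_T\Big|\sum_{t<T,\ \tau_t\ge\lceil\log^2d\rceil}\eta_ta_j^{(t)}\kappa_t\Big|\le p^{-3}d^{-1/2}.
\]
\end{lemma}
\begin{proof}
In this proof $\lesssim$ hides a fixed power of $p$. Integrating out $\xi$ gives $\kappa=\E_z[yz_i\Phi(w_j\cdot z/s_j)]$. Thus $|\kappa|\le C\rho$, and $\kappa$ is $C$-Lipschitz in the first $k$ coordinates of $w_j$ and $C\rho$-Lipschitz in $s_j$. Since $y$ is orthogonal to affine functions of $z$, Taylor's theorem also gives $|b_l|\le C\rho^2$ for each $l$. So $\|b\|\lesssim1/d$.

Fix a block $n\ge\log^2d$. By \eqref{eq:mom}, both $\|a^{(t_n)}\|$ and $(\sum_{I_n}\eta\|a\|^2)^{1/2}$ are $\lesssim d^{-1/2}$ in $L^2$. We use this to bound the largest displacements within the block, in $L^2$.
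\begin{itemize}
\item The matrix $W$ has drift $O(\eta\|a\|)$ and noise variance $O(\eta\|a\|^2)$ per step. It moves by $\lesssim d^{-1/2}$, and so does $K$.
\item Each of the first $k$ columns of $W$ has drift $O(\eta\|a\|\rho)$ and noise variance $O(\eta\|a\|^2/d)$ per step. These columns move by $\lesssim1/d$, and so does $\kappa$.
\end{itemize}
Since $|\psi(t)-t/2|\le t^2$, we have $\|q-Ka/2\|\lesssim\|a\|^2$. Sum the update of $a$ over a block other than the last, and let $M_n=\sum_{I_n}\zeta_t$. Then
\[
\tfrac12K_{t_n}\sum_{I_n}\eta_ta^{(t)}=a^{(t_n)}-a^{(t_{n+1})}+M_n+\mathrm{err}_n,\qquad\E\|\mathrm{err}_n\|\lesssim1/d,\quad\E\|M_n\|^2\lesssim1/d.
\]
Put $\nu_n=2\kappa_{t_n}K_{t_n}^{-1}e_j$, which is determined at time $t_n$. By Lemma~\ref{lem:coer}, $\|\nu_n\|\lesssim d^{-1/2}$, and $\nu_{n+1}-\nu_n$ is $\lesssim1/d$ in $L^2$ on the event that both blocks are nonempty. We obtain
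\[
\sum_{I_n}\eta_ta_j^{(t)}\kappa_t=\nu_n\cdot(a^{(t_n)}-a^{(t_{n+1})})+\nu_n\cdot M_n+\mathrm{err}_n',\qquad\E|\mathrm{err}_n'|\lesssim d^{-3/2}.
\]

Sum over the blocks, and sum the first term by parts. The errors and the terms $(\nu_{n+1}-\nu_n)\cdot a^{(t_{n+1})}$ contribute $\lesssim\bar\tau d^{-3/2}$ in expectation. The martingale $\sum\nu_n\cdot M_n$ contributes $\lesssim\sqrt{\bar\tau}/d$, by Doob's inequality. The boundary terms and the final partial block also contribute $\lesssim\sqrt{\bar\tau}/d$, since a maximum over blocks is at most the root of the sum of squares. The total is $\lesssim d^{-1/2}\sqrt{\bar\tau/d}=d^{-1/2}p^{-C_*/2}$, which suffices for large $C_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first verify \textbf{S3} at time $S$. Let $i$ be a Boolean coordinate. The noise in $W_{ji}$ is a martingale with one increment per sample, of size at most $4\eta_t|a_j|/m_t$. By Lemma~\ref{lem:col}, the squares of these bounds sum to at most $C/d$. By Azuma's inequality, with probability $1-o(1)$ all these martingales stay below $\log d/\sqrt d$ in absolute value.

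Bound the drift by Lemma~\ref{lem:slab}. For Gaussian nuisance, bound the part involving $y$ after time $\lceil\log^2d\rceil$ by Lemma~\ref{lem:can} and Markov's inequality instead. With probability $1-o(1)$, for all $t\le S$,
\[
\rho_t\le C\log d\sqrt{p/d}+C\sum_{l<t}\eta_l\theta_l\rho_l.
\]
Here $\theta_l=\|a\|\min(1,p\|a\|)$ on the steps covered by Lemma~\ref{lem:can}, and $\theta_l=\|a\|$ on all other steps.

Apply \eqref{eq:mom} to each block. The blocks with $e^{-cn}\ge p^3/d$ contribute $O(1)$ in total to $\E\sum\eta_l\theta_l$. Any other block contributes $O(p^4/d)$ if Lemma~\ref{lem:can} covers it, and $O(p^{3/2}/\sqrt d)$ otherwise. For either value of $\alpha$, we get $\E\sum\eta_l\theta_l\le C$. The inequalities of Markov and Gr\"onwall now give $\rho_t\le p^{0.6}/\sqrt d$ for all $t\le S$, with probability $1-o(1)$.

Together with Lemmas~\ref{lem:col} and \ref{lem:S2}, this shows that \textbf{S1}--\textbf{S3} hold at every iterate within the budget. At such an iterate, convexity of the loss gives
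\[
L(f)\ge L(0)-\E[yf]\ge L(0)-\|a\|\|b\|=L(0)-o(1).
\]
Finally, $|f(z+\xi)-f(\xi)|\le k\rho\|a\|$. If $a\ne0$, Lemma~\ref{lem:coer} shows that with probability at least $c$ over $\xi$, the sign of $f(z+\xi)$ does not depend on $z$. Since $\E y=0$, the prediction is wrong for half of the values of $z$ at each such $\xi$. If $a=0$, then $yf=0$ everywhere.
\end{proof}

\end{document}
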